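\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\nrm}[1]{\|#1\|}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator{\Store}{Store}
\DeclareMathOperator{\Train}{Train}
\DeclareMathOperator{\poly}{poly}

\title{How Much More RAM Does Training Need than Prediction?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose every model in a convex set can be stored in $b$ bits at a cost of at most $\eps$ in any Lipschitz loss. We ask how many bits an online learner needs to reach average regret $r\eps$ against an adversary who sees its memory. In a Euclidean norm, the same $b$ bits give $r=1$ on every feasible set. In general norms there is a sharp threshold at $r=2$: above it $\poly(b)$ bits always suffice, whatever the dimension, while for $1<r<2$ the worst case takes $2^{\Theta(b)}$ bits. In dimension $d$, an extra $O(\log\log d)$ bits per coordinate give $r=1$ in every norm. These results rest on an exact characterization: the best average regret with $N$ states equals the best accuracy with which a scoring rule with $N$ reports can elicit the mean of a distribution.
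\end{abstract}

\section{Introduction}

A learning system must hold its model in RAM both during training and while making predictions, and the two costs need not agree. \citet{golovin} showed that online gradient descent (OGD) can keep its coefficients on a fixed coarse grid if each update is rounded at random. The price is a regret term linear in the horizon. Their experiments used about 16 bits per coefficient for training, but fewer than two, after entropy coding, for a finished model. They observe that a finished model tolerates coarser rounding because it is rounded only once.

Does repeated rounding have an inherent cost in memory? On a box, where coordinates can be treated separately, their regret bound keeps the worst-case cost small. They note in a footnote that other feasible sets can also be handled. But on a general set a coordinate grid may be a very wasteful encoding, and the right benchmark is the best codebook.

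We therefore fix a convex set of models, a norm in which the losses are Lipschitz, and a $b$-bit codebook with error $\eps$. We ask how many bits are needed to \emph{learn} with average regret close to $\eps$. Randomized rounding offers two answers. A fine grid in well-chosen coordinates takes $b+O(d\log d)$ bits in dimension $d$. Treating each codeword as an expert removes the dependence on $d$, but takes exponentially many bits in $b$. We know of no better general bounds.

It turns out that the exponential is necessary if the average regret must be less than twice the storage error, and unnecessary if it may be more.

\paragraph{Contributions}
We prove the following, for every compact convex feasible set.
\begin{enumerate}
\item Learning with $N$ states is equivalent to eliciting a mean with $N$ reports, with no loss in either accuracy or $N$ (Theorem~\ref{thm:char}).
\item In a Euclidean norm, training needs exactly as many bits as prediction (Theorem~\ref{thm:euclid}).
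\item In every norm, $\poly(b/\delta)$ bits give average regret $(2+\delta)\eps$ (Theorem~\ref{thm:two}). The factor $2$ cannot be improved: for each smaller factor, some problems need $2^{\Omega(b)}$ bits (Theorem~\ref{thm:lower}).
\item In every norm, $b^{1+1/J}$ bits give average regret approaching $(4J+1)\eps$, and $b+O(d\log\log d)$ bits give average regret approaching $\eps$ (Theorem~\ref{thm:trees}).
\end{enumerate}
All of these concern worst-case losses and count only the memory kept between rounds. We make no claim of computational efficiency.

\section{Related Work}

\paragraph{Low-Precision Training}
The closest earlier work is that of \citet{golovin}, which builds on the OGD analysis of \citet{zinkevich}. Later papers prove error floors for stochastic rounding, and lower them by averaging, recentering or error compensation \citep{swalp,halp,eco}. They study particular algorithms and number formats. We optimize over all of them.

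\paragraph{Learning with Bounded Memory}
Finite-state prediction of scalar sequences is studied by \citet{meron} and \citet{dar}. For finitely many experts, \citet{srinivas}, \citet{pengzhang} and \citet{pengrub} give memory--regret tradeoffs; the algorithms with polylogarithmic memory in that line of work assume an oblivious adversary. Our adversary sees the learner's state. This is automatic when the state is the published model, as in rounded OGD with a fixed grid and step size. In streaming it is the white-box model of \citet{ajtai}.

\paragraph{Elicitation and Partitions}
\citet{lambert} identified scoring rules with finitely many reports with power diagrams. \citet{akopyan} showed that hierarchical affine partitions are limits of such diagrams, and Lemma~\ref{lem:tree} is their argument. The splitting rule in Lemma~\ref{lem:split} is taken from the $\ell_\infty$ nearest neighbor structure of \citet{indyk}. Deriving a learner from a potential by the minimax theorem is a standard device \citep[e.g.,][]{rakhlin}. The proof of Theorem~\ref{thm:two} also uses Maurey's sampling method \citep{pisier}, and multiplicative weights to match a family of linear tests \citep{hardt}.

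\paragraph{Another Factor of Two}
\citet{bkm} showed that $2$ is the optimal approximation factor for improper density estimation. There the limited resource is the number of samples. We do not know a reduction between that threshold and ours.

\section{Learning with Randomized Rounding on Arbitrary Feasible Sets}

A \emph{problem} is a compact convex set $\F\subset\R^d$ with more than one point, together with a norm $\nrm{\cdot}$. Let $D$ be the diameter of $\F$ and $\nrm{\cdot}_*$ the dual norm. Replacing a model $u$ by a codeword $c$ changes a $1$-Lipschitz loss by at most $\nrm{u-c}$, and this is attained. So the error of the best $b$-bit encoding for prediction is
\[
 \Store(b)=\min_{Y\subset\F,\ |Y|\le 2^b}\ \max_{u\in\F}\ \min_{c\in Y}\nrm{u-c}.
\]

A \emph{$b$-bit learner} has a set $S$ of at most $2^b$ states, an initial state, a model $\beta_s\in\F$ for each state, and transition probabilities $P(s'\mid s,g)$. On round $t$ it is in state $s_t$ and plays $\beta_{s_t}$. The adversary, knowing $s_1,\dots,s_t$, picks $g_t$ with $\nrm{g_t}_*\le1$. The next state is then drawn from $P(\cdot\mid s_t,g_t)$. As with a codebook, the description of the learner is not charged. We define
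\[
 \Regret=\max_{u\in\F}\sum_{t=1}^T g_t\cdot(\beta_{s_t}-u).
\]
Taking $g_t$ to be a subgradient, upper bounds on this quantity apply to convex $1$-Lipschitz losses. The \emph{rate} of a learner is $\limsup_T \frac1T\sup\E[\Regret]$, with the supremum over adversaries. We write $\Train(b)$ for the infimum of the rates of $b$-bit learners.

\subsection{Regret Bounds from Scoring Rules}

A \emph{scoring rule} has a finite set $S$ of reports, a model $\beta_s\in\F$ for each report, and an arbitrary function $\Phi:\F\times S\to\R$. For a finitely supported distribution $\mu$ on $\F$, write $\bar\mu$ for its mean and $\Phi(\mu,s)=\E_{u\sim\mu}\Phi(u,s)$. A report is \emph{optimal} for $\mu$ if it minimizes $\Phi(\mu,\cdot)$, and \emph{$\kappa$-optimal} if it comes within $\kappa$ of the minimum. The \emph{radius} of the rule is the supremum of $\nrm{\beta_s-\bar\mu}$ over all $\mu$ and all reports $s$ optimal for $\mu$.

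Algorithm~\ref{alg} turns a rule into a learner whose states are the reports. It needs scores only on a finite set $Y$ of comparators.

\begin{algorithm}[t]
\caption{Score-Rand}\label{alg}
\begin{algorithmic}
\STATE \textbf{input:} finite $Y\subset\F$, scores $\Phi:Y\times S\to\R$, models $(\beta_s)_{s\in S}$, weight $\lambda>0$
\STATE Start in any state $s_1$
\FOR{$t=1,\dots,T$}
 \STATE Play $\beta_{s_t}$ and receive $g_t$
 \STATE Find a distribution $p$ on $S$ minimizing
 $\displaystyle\max_{y\in Y}\big\{g_t\cdot(\beta_{s_t}-y)+\lambda\,\E_{s\sim p}[\Phi(y,s)-\Phi(y,s_t)]\big\}$
 \STATE Draw $s_{t+1}\sim p$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:alg}
Let every point of $\F$ be within $\eps$ of $Y$, and let $\Phi$ take values in an interval of length $B$. Suppose $\nrm{\beta_s-\bar\mu}\le\rho$ whenever $\mu$ is supported on $Y$ and $s$ is $\kappa$-optimal for $\mu$, where $\kappa>0$. Then Algorithm~\ref{alg} with $\lambda=D/\kappa$ has
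\[
 \E[\Regret]\le(\rho+\eps)T+\frac{DB}{\kappa}\Big(1+\sqrt{T\ln|Y|}\Big).
\]
If the hypothesis holds only for optimal reports, there are learners on $S$ with rate at most $\rho+\eps+\xi$ for every $\xi>0$.
\end{lemma}

No other kind of learner achieves a better rate. (Proofs not given in the text are in the Appendix.)

\begin{theorem}\label{thm:char}
$\Train(b)$ equals the infimum of the radii of scoring rules with at most $2^b$ reports. In particular, $\Train(b)\ge\Store(b)$.
\end{theorem}

This isolates the difference between the two tasks. For prediction, a good codeword only has to exist. For training, it has to be selected by minimizing an expected score. In a Euclidean norm the squared distance does this for any codebook.

\begin{theorem}\label{thm:euclid}
If the norm comes from an inner product, then $\Train(b)=\Store(b)$. More precisely, any codebook with error $\eps$ is the state set of a learner whose expected regret is at most $\eps T+D^2/(2\eps)$ against each fixed comparator, and which has $\E[\Regret]\le\eps T+2D^2\sqrt T/\eps$.
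\end{theorem}

\begin{proof}
Fix the current codeword $c$ and a gradient $g$. For $u\in\F$ and a distribution $p$ on codewords, consider
\[
 g\cdot(c-u)+\frac1{2\eps}\,\E_{c'\sim p}\big[\nrm{c'-u}^2-\nrm{c-u}^2\big].
\]
This is affine in $p$ and in $u$. Given $u$, let $x=\nrm{c-u}$ and put $p$ on the codeword nearest to $u$. The value is then at most $x+(\eps^2-x^2)/(2\eps)\le\eps$. By the minimax theorem, a single $p$ gives value at most $\eps$ for all $u$. The learner draws its next codeword from this $p$. Summing over rounds gives the first bound.

For the second, place the origin in $\F$. The martingale term in the sum is $(A_T-2\langle u,B_T\rangle)/(2\eps)$, where $A_T$ and $B_T$ add up the conditionally centered values of $\nrm{c'}^2$ and $c'$. Orthogonality of increments gives $\E|A_T|\le D^2\sqrt T$ and $\E\nrm{B_T}\le D\sqrt T$, and the bound follows. Theorem~\ref{thm:char} gives $\Train(b)\ge\Store(b)$.
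\end{proof}

\subsection{Polynomial Overhead Above a Factor of Two}

In other norms, the region served by a codeword need not be convex, so no score can select it. Our main upper bound shows that polynomially many bits make up for this, in any dimension.

\begin{theorem}\label{thm:two}
For every problem, integer $b\ge1$ and $\delta\in(0,1]$, there is a learner with $O\big(b^7\delta^{-4}\log(2b/\delta)\big)$ bits such that, with $\eps=\Store(b)$,
\[
 \E[\Regret]\le(2+\delta)\,\eps T+\eps\,\poly(b,1/\delta,D/\eps)\sqrt T .
\]
The implied constant and the polynomial are universal.
\end{theorem}

One $\eps$ is spent on moving the comparator to a codeword. It remains to elicit the mean of a distribution $\mu$ on codewords to within $(1+\delta)\eps$. The distance from $\bar\mu$ to a codeword is a maximum over too many linear functions to test. We replace it by the \emph{expected} distance from a small sample mean to that codeword. This can only overestimate the distance, and it is controlled by $2^{\poly(b/\delta)}$ linear tests. The main point is that it is still about $\eps$ for some codeword: the sample mean lies in $\F$, so the codebook covers it too.

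\subsection{Smaller Overheads}

The overhead drops further if we accept a larger factor, or allow it to depend on the dimension.

\begin{theorem}\label{thm:trees}
For every problem and all integers $b,J\ge1$,
\[
 \Train\big(b^{1+1/J}\big)\le(4J+1)\Store(b).
\]
There is also a universal constant $C$ such that, for $d\ge2$,
\[
 \Train\big(b+2d\log_2\log_2 d+Cd\big)\le\Store(b).
\]
\end{theorem}

For example, $b^2$ bits lose a factor of $5$, and $2b$ bits lose a factor of $O(\log(2b))$. Unlike Theorems~\ref{thm:euclid} and~\ref{thm:two}, this result bounds only the rate. Its proof gives no useful bound on the lower-order regret term.

\section{Separating Training Time from Prediction Time}\label{sec:lower}

We now show that the second $\eps$ in Theorem~\ref{thm:two} cannot be saved without exponential memory.

\begin{theorem}\label{thm:lower}
For every $r<2$ there is $c>0$ with the following property. For all large $b$ there is a problem, with $\F$ a probability simplex, on which every learner with at most $2^{cb}$ bits has worst-case expected regret at least $r\Store(b)\,T$ for every $T$. This holds even if the learner's models and transitions may depend on $t$ and $T$.
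\end{theorem}

In the construction, a model can concentrate on a red line or on a blue line in a finite plane. Two lines meet at most once, so a spread-out model cannot put much mass on both colors. Recording how its mass divides between the colors nearly halves the error, and this is cheap for an encoder. But the lines are colored at random, and no small scoring rule can tell the colors apart. The only alternative is to record which part of its line the model occupies, and that takes exponentially more bits.

Combining the bounds determines the order of growth on both sides of the threshold.

\begin{corollary}\label{cor:threshold}
Let $W_r(b)$ be the least integer $W$ such that $\Train(W)\le r\Store(b)$ on every problem. For fixed $r$, as $b\to\infty$,
\[
 W_r(b)=2^{\Theta(b)}\quad\text{if }1<r<2,
 \qquad\qquad
 W_r(b)\le b^{O(1)}\quad\text{if }r>2 .
\]
\end{corollary}

\begin{proof}
Given Theorems~\ref{thm:two} and~\ref{thm:lower}, only the upper bound for $r=1+\delta$ remains. Take a codebook $c_1,\dots,c_N$ with $N\le2^b$ and error $\eps=\Store(b)$. Covering a longest segment of $\F$ shows that $D\le2N\eps$. Let the reports be the probability vectors $w\in\R^N$ with entries in $Q^{-1}\mathbb{Z}$, where $Q=\lceil2N^2/\delta\rceil$. Set $\beta_w=\sum_iw_ic_i$ and $\Phi(c_i,w)=\nrm{e_i-w}_2^2$, with $e_i$ the $i$th unit vector. An optimal report for $\mu$ has $\nrm{w-\mu}_2\le\sqrt N/Q$, so $\nrm{\beta_w-\bar\mu}\le DN/Q\le\delta\eps$. There are at most $(Q+1)^N$ reports, and Lemma~\ref{lem:alg} applies.
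\end{proof}

\section{Conclusions}

Repeated rounding need not cost any memory: in Euclidean geometry, each codebook supports learning at exactly its own error. In other geometries the cost can be exponential, but giving up slightly more than a factor of two in average regret always makes it polynomial.

Three questions remain open. We have not determined $W_2(b)$. We do not know whether $W_r(b)=O(b)$ for some constant $r$. Finally, our lower bound lets the adversary see the whole state, and we do not know whether it survives when the adversary sees only the models played.

\appendix
\section{Appendix: Proofs}

A \emph{$\xi$-net} of a set is a subset within distance $\xi$ of each of its points. We use three standard facts.
\begin{itemize}
\item In a $k$-dimensional normed space, a ball of radius $R$ contains at most $(1+2R/\xi)^k$ points with pairwise distances above $\xi$. Hence it has a $\xi$-net of at most that size.
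\item Every $k$-dimensional norm is within a factor $\sqrt k$ of a Euclidean norm (John's theorem).
\item Consider $n$ martingales started at zero, each with $m$ increments that lie conditionally in intervals of length $a$. The largest final value has expectation at most $a\sqrt{m\ln(n)/2}$. In particular this applies to centered functions of $m$ independent variables with bounded differences $a$. We call this the maximal inequality.
\end{itemize}

\subsection{Learners and Scoring Rules}

\paragraph{Proof of Lemma~\ref{lem:alg}.}
Fix a state $s$ and a gradient $g$. For each $\mu$ on $Y$ there is a report $s'$ with
\[
 g\cdot(\beta_s-\bar\mu)+\lambda\big(\Phi(\mu,s')-\Phi(\mu,s)\big)\le\rho .
\]
If $s$ is $\kappa$-optimal, take $s'=s$. Otherwise take $s'$ optimal, which makes the left side at most $D-\lambda\kappa=0$. By the minimax theorem, the minimum found by the algorithm is at most $\rho$. Summing over rounds, for every $y\in Y$,
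\[
 \sum_{t=1}^Tg_t\cdot(\beta_{s_t}-y)\le\rho T+\lambda B+\lambda\sum_{t=1}^T\big(\Phi(y,s_{t+1})-\E_t\Phi(y,s_{t+1})\big),
\]
where $\E_t$ conditions on the history through $g_t$. The maximal inequality bounds the expected maximum over $y$ of the last sum by $B\sqrt{T\ln|Y|}$. Replacing the best comparator in $\F$ by its nearest point in $Y$ costs at most $\eps T$.

For the last claim, the pairs $(\mu,s)$ with $\nrm{\beta_s-\bar\mu}\ge\rho+\xi$ form a compact set. On it the function $\Phi(\mu,s)-\min_{s'}\Phi(\mu,s')$ is continuous and positive, so it exceeds some $\kappa>0$. The first claim therefore applies with $\rho+\xi$ in place of $\rho$. \qed

\paragraph{Proof of Theorem~\ref{thm:char}.}
Restricting a rule of radius $\rho$ to finer and finer finite nets and applying Lemma~\ref{lem:alg} gives $\Train(b)\le\rho$.

Conversely, take a learner with rate less than $\rho$. Define $V_0=0$ and
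\begin{equation}\label{eq:value}
 V_{n+1}(u,s)=\sup_{\nrm g_*\le1}\Big\{g\cdot(\beta_s-u)+\sum_{s'}P(s'\mid s,g)V_n(u,s')\Big\}.
\end{equation}
Thus $V_n(u,s)$ is the worst-case expected regret against $u$ over $n$ rounds, starting from $s$.

Call a nonempty set of states \emph{closed} if no gradient leads out of it with positive probability. The states reachable from a given state form a closed set. So every state can reach a minimal closed set, and within such a set every state can reach every other. By always following a shortest path of positive probability, the adversary can steer the learner into some minimal closed set, and then to any chosen state of that set. This takes a time $\tau$ whose expectation is bounded by a constant depending only on the learner.

We claim that some minimal closed set $S'$ has the following property: for each $u\in\F$ there is $n(u)\ge1$ with $\max_{s\in S'}V_{n(u)}(u,s)\le\rho\,n(u)$. Otherwise each minimal closed $S'$ has a point $u_{S'}$ with $\max_{s\in S'}V_T(u_{S'},s)>\rho T$ for all $T\ge1$. Given $T$, the adversary steers into some $S'$ and then to the maximizing state. From there it forces expected regret at least $\rho T$ against $u_{S'}$ on rounds $\tau+1,\dots,\tau+T$. The regret against $u_{S'}$ on rounds $1,\dots,T$ differs from this by at most $2D\tau$. Hence the rate is at least $\rho$, a contradiction.

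Use $S'$ as the set of reports, with $\Phi(u,s)=\frac1{n(u)}\sum_{j=0}^{n(u)-1}V_j(u,s)$. Averaging \eqref{eq:value} gives, for all $u$, $g$ and $s\in S'$,
\[
 g\cdot(\beta_s-u)+\sum_{s'\in S'}P(s'\mid s,g)\Phi(u,s')\le\Phi(u,s)+\rho .
\]
Take expectations over $u\sim\mu$. If $s$ is optimal for $\mu$, the sum on the left is at least $\Phi(\mu,s)$. So $g\cdot(\beta_s-\bar\mu)\le\rho$ for all $g$, and the radius is at most $\rho$.

Finally, taking $\mu$ to be a point mass shows that the models of a rule of radius $\rho$ form a codebook with error at most $\rho$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}

Scale so that $\eps=1$, and translate so that $0\in\F$. Let $Y=\{c_1,\dots,c_N\}$ be the codebook, so $N\le2^b$ and $D\le2N$. We identify distributions on $Y$ with distributions on $[N]$. Put
\[
 \gamma=\delta/9,\qquad L=2(b+1),\qquad \eta=\gamma/L .
\]
Sampling needs bounded vectors, so we first set aside the long directions of $\F$.

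\begin{lemma}\label{lem:subspace}
There is a subspace $U$ of dimension at most $b$ such that every point of $\F$ is within $L$ of $U$.
\end{lemma}

\begin{proof}
Otherwise choose $x_1,\dots,x_{b+1}\in\F$, each at distance more than $L$ from the span of the earlier ones. The $2^{b+1}$ points $\frac1{b+1}\sum_{j\in I}x_j$, for $I\subseteq[b+1]$, lie in $\F$. Looking at the last index at which two sets differ shows that these points are more than $L/(b+1)=2$ apart. So $2^b$ unit balls cannot cover them.
\end{proof}

Write $c_i=v_i+w_i$ with $v_i\in U$ and $\nrm{w_i}\le L$. Let $v(\mu)=\sum_i\mu_iv_i$ and $w(\mu)=\sum_i\mu_iw_i$, so that $\bar\mu=v(\mu)+w(\mu)$. The next lemma is the main step.

\begin{lemma}\label{lem:tests}
There are a finite set $\cH=-\cH\subset[-1,1]^N$ with $\log|\cH|=O(b^4\gamma^{-2}\log(2b/\gamma))$, and a map $\nu\mapsto\beta(\nu)\in\F$, such that for all distributions $\mu,\nu$ on $[N]$,
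\[
 \nrm{\bar\mu-\beta(\nu)}\le1+3\gamma+\nrm{v(\mu)-v(\nu)}+L\max_{h\in\cH}h\cdot(\mu-\nu).
\]
\end{lemma}

\begin{proof}
\emph{A cover for the vectors $w(\pi)$.}
Let $X$ be a $\gamma$-net of the ball of radius $2L+1$ in $U$, with $\log|X|=O(b\log(2b/\gamma))$. Let $\cA=\{w_i-x: i\in[N],\,x\in X\}$. For each distribution $\pi$ on $[N]$, the mean $\bar\pi$ lies in $\F$, so we can fix $i$ with $\nrm{\bar\pi-c_i}\le1$. Then $\nrm{v(\pi)-v_i}\le2L+1$, so we can fix $x\in X$ within $\gamma$ of $v(\pi)-v_i$. Define $c(\pi)=c_i$ and $a(\pi)=w_i-x\in\cA$. These satisfy
\begin{equation}\label{eq:cover}
 \nrm{c(\pi)-v(\pi)-a(\pi)}\le\gamma,
 \qquad
 \nrm{w(\pi)-a(\pi)}\le1+\gamma .
\end{equation}

\emph{Smoothed distances.}
Let $m=\lceil2L^2\gamma^{-2}\ln(2|\cA|)\rceil$. Write $\hat\nu$ for the empirical distribution of $m$ independent draws from $\nu$. Define
\[
 F_a(\nu)=\E\nrm{w(\hat\nu)-a}\quad(a\in\cA),
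 \qquad
 \beta(\nu)=\E\,c(\hat\nu)\in\F .
\]
By Jensen's inequality, $\nrm{w(\mu)-a}\le F_a(\mu)$ for all $\mu$ and $a$. Changing one draw changes $\nrm{w(\hat\nu)-a}$ by at most $2L/m$, so the maximal inequality gives
\[
 \E\max_{a\in\cA}\big(F_a(\nu)-\nrm{w(\hat\nu)-a}\big)\le L\sqrt{2\ln|\cA|/m}\le\gamma .
\]
Taking $a=a(\hat\nu)$ and using \eqref{eq:cover},
\begin{equation}\label{eq:good}
 \E\,F_{a(\hat\nu)}(\nu)\le1+2\gamma .
\end{equation}

\emph{The tests.}
For $a\in\cA$ and $z\in[N]^{m-1}$, let $y=\frac1m\sum_{j}w_{z_j}-a$ and
\[
 h_{a,z}(i)=\frac mL\big(\nrm{y+w_i/m}-\nrm y\big)\in[-1,1].
\]
Let $\cH$ consist of these vectors and their negatives. Then $|\cH|\le2|\cA|N^{m-1}$, which gives the stated size.

Now change the law of the $m$ draws from $\nu$ to $\mu$, one draw at a time. Given that the other draws equal $z$, one such change adds $\frac Lm\,h_{a,z}\cdot(\mu-\nu)$ to the expected distance to $a$. Therefore, for every $a\in\cA$,
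\begin{equation}\label{eq:hybrid}
 F_a(\mu)\le F_a(\nu)+L\max_{h\in\cH}h\cdot(\mu-\nu).
\end{equation}

\emph{Conclusion.}
Since $\E\,v(\hat\nu)=v(\nu)$, the first part of \eqref{eq:cover} gives $\nrm{\beta(\nu)-v(\nu)-\E\,a(\hat\nu)}\le\gamma$. Hence
\begin{align*}
 \nrm{\bar\mu-\beta(\nu)}
 &\le\nrm{v(\mu)-v(\nu)}+\gamma+\E\nrm{w(\mu)-a(\hat\nu)}\\
 &\le\nrm{v(\mu)-v(\nu)}+\gamma+\E\,F_{a(\hat\nu)}(\mu).
\end{align*}
Apply \eqref{eq:hybrid} and then \eqref{eq:good}.
\end{proof}

It remains to build a rule whose reports nearly determine $v(\mu)$ and all the values $h\cdot\mu$. A report is a pair $(\sigma,x)$, and its score is the sum of two parts. Put $\kappa=\eta^2$. If a pair is $\kappa$-optimal, then each component is $\kappa$-optimal for its own part.

\paragraph{The first component.}
Here $\sigma$ is a list of at most $n=\lceil\eta^{-2}\ln N\rceil+2$ elements of $\cH$. Let $\pi_\sigma$ be the distribution with $\pi_\sigma(i)\propto\exp\big(\eta\sum_{h\in\sigma}h(i)\big)$, and set
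\[
 \Phi_1(c_i,\sigma)=-\ln\pi_\sigma(i)+\eta^2|\sigma| .
\]
Suppose $\sigma$ is $\kappa$-optimal for $\mu$. Comparing with the empty list gives $\eta^2|\sigma|\le\ln N+\eta^2$, so $|\sigma|<n$. Any $h\in\cH$ may therefore be appended. By Hoeffding's lemma, doing so changes the expected score by
\[
 -\eta\,h\cdot\mu+\ln\E_{i\sim\pi_\sigma}e^{\eta h(i)}+\eta^2
 \le-\eta\,h\cdot(\mu-\pi_\sigma)+\tfrac32\eta^2 .
\]
The change is at least $-\eta^2$, so $h\cdot(\mu-\pi_\sigma)\le\frac52\eta$. As $\cH=-\cH$, if $\sigma$ is $\kappa$-optimal for both $\mu$ and $\nu$, then
\begin{equation}\label{eq:first}
 L\max_{h\in\cH}h\cdot(\mu-\nu)\le5L\eta=5\gamma .
\end{equation}

\paragraph{The second component.}
Choose a Euclidean norm on $U$ with $\nrm\cdot\le|\cdot|\le\sqrt b\,\nrm\cdot$. Each $v_i$ has $|v_i|\le R:=\sqrt b\,(D+L)$. Let $x$ range over an $\eta$-net, in this norm, of the ball of radius $R$, with at most $(1+2R/\eta)^b$ points. Set $\Phi_2(c_i,x)=|v_i-x|^2$.

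Up to a term independent of $x$, the expected score is $|v(\mu)-x|^2$. So a $\kappa$-optimal $x$ has $|v(\mu)-x|^2\le2\eta^2$. If $x$ is $\kappa$-optimal for both $\mu$ and $\nu$, then, since $L\ge4$,
\begin{equation}\label{eq:second}
 \nrm{v(\mu)-v(\nu)}\le2\sqrt2\,\eta\le\gamma .
\end{equation}

\paragraph{The learner.}
For each report $s$, fix a distribution $\nu$ for which $s$ is $\kappa$-optimal, and let $\beta_s=\beta(\nu)$. If there is no such $\nu$, let $\beta_s=0$. By Lemma~\ref{lem:tests}, \eqref{eq:first} and \eqref{eq:second}, the hypothesis of Lemma~\ref{lem:alg} holds with $\rho=1+9\gamma=1+\delta$. The scores lie between $0$ and $\ln N+3\eta n+4R^2=\poly(b,1/\delta,D)$, which gives the regret bound. Using $D\le2^{b+1}$, the number of bits is at most
\[
 n\log_2(|\cH|+1)+b\log_2(1+2R/\eta)=O\big(b^7\delta^{-4}\log(2b/\delta)\big).
\]
This completes the proof. \qed

\subsection{Hierarchical Partitions}

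An \emph{affine tree} is a finite rooted tree with an affine function $\psi_v$ at each non-root node $v$. The \emph{cell} of a leaf is the set of $u\in\F$ such that $\psi_v(u)\le\psi_{v'}(u)$ for every node $v$ on the path to that leaf and every sibling $v'$ of $v$. A node can thus split its region by a hyperplane, or into Euclidean Voronoi cells.

\begin{lemma}\label{lem:tree}
Suppose an affine tree has at most $2^b$ leaves, and the cell of each leaf $s$ lies within $\rho$ of a point $\beta_s\in\F$. Then $\Train(b)\le\rho$.
\end{lemma}

\begin{proof}
Let $|\psi_v|\le B$ on $\F$ for all $v$, and let $0<\omega<1$. For a leaf $s$ with path $v_1,v_2,\dots$, set $\Phi(u,s)=\sum_j\omega^j\psi_{v_j}(u)$. This is affine in $u$, so $\Phi(\mu,s)=\Phi(\bar\mu,s)$. Suppose $s$ is optimal. Comparing it with a leaf at or below a sibling $v'$ of $v_j$ gives
\[
 \psi_{v_j}(\bar\mu)-\psi_{v'}(\bar\mu)\le2B\omega/(1-\omega).
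\]
So $\bar\mu$ satisfies the inequalities defining the cell of $s$, up to an error that vanishes with $\omega$. By compactness of $\F$, the upper limit of the radius as $\omega\to0$ is at most $\rho$. Apply Theorem~\ref{thm:char}.
\end{proof}

\begin{lemma}\label{lem:split}
Let $A\subset\F$ be finite and nonempty, and let every point of $Q\subseteq\F$ be within $\xi$ of $A$. Let $J\ge1$ be an integer, and let $\alpha\ge1$ satisfy $\alpha^J\ge\log_2|A|$. Then repeated hyperplane splits divide $Q$ into at most $|A|^\alpha$ cells, each within $(4J+1)\xi$ of a point of $A$.
\end{lemma}

\begin{proof}
Scale so that $\xi=1$, and use induction on $|A|$. If $A$ has diameter at most $4J$, one cell suffices. Otherwise some $1$-Lipschitz linear function varies by more than $4J$ on $A$. Subtract a median and change sign if necessary. This gives a $1$-Lipschitz affine function $\phi$ that is positive on at most half of $A$ and exceeds $2J$ somewhere on $A$.

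Let $x_j$ be the fraction of $A$ on which $\phi>2j$, so $x_0\le1/2$ and $x_J\ge1/|A|$. There is $j<J$ with $x_{j+1}\ge x_j^\alpha$, since otherwise $x_J<2^{-\alpha^J}\le1/|A|$. Choose $\theta>0$ so that $\phi$ takes no value in $(2j+2,\,2j+2+\theta]$ on $A$, and split $Q$ at $\phi=2j+1+\theta$.

The closed upper side is within distance $1$ of $\{a\in A:\phi(a)>2j\}$. The closed lower side is within distance $1$ of $\{a\in A:\phi(a)\le2j+2\}$. Both are nonempty proper subsets of $A$. By induction, the number of cells is at most
\[
 |A|^\alpha\big(x_j^\alpha+(1-x_{j+1})^\alpha\big)\le|A|^\alpha. \qedhere
\]
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:trees}.}
For the first bound, apply Lemma~\ref{lem:split} to $Q=\F$ and an optimal codebook, with $\alpha=b^{1/J}$. Then apply Lemma~\ref{lem:tree}.

For the second, scale so that $\Store(b)=1$. Put $J=\lceil(\log_2d)^2\rceil$ and $\xi=1/(4J+1)$. Let $A$ be a maximal subset of $\F$ with pairwise distances above $\xi$. It is a $\xi$-net, and $|A|\le2^b(1+2/\xi)^d$.

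Choose a Euclidean norm with $|\cdot|\le\nrm\cdot\le\sqrt d\,|\cdot|$. Let $Z$ be a maximal subset of $\F$ with pairwise Euclidean distances above $1$. At the root, split $\F$ into the Voronoi cells of $Z$. Every point in the cell of $z$ is within $\xi$ of $A_z=\{a\in A:|a-z|\le2\}$. Each $a\in A$ lies in at most $5^d$ of the sets $A_z$, and
\[
 \log_2|A_z|\le H:=d\log_2\big(1+4\sqrt d/\xi\big)=O(d\log d).
\]
Refine each Voronoi cell by Lemma~\ref{lem:split}, with $\alpha=H^{1/J}=1+O(1/\log d)$. Each final cell lies within distance $1$ of a point of $\F$. The number of cells is at most
\[
 \sum_z|A_z|^\alpha\le2^{H(\alpha-1)}\,5^d\,|A|\le2^{b+O(d)}(8J+3)^d .
\]
Lemma~\ref{lem:tree} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We begin with a finite-horizon form of one direction of Theorem~\ref{thm:char}, which allows the learner a free clock.

\begin{lemma}\label{lem:clock}
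Let $\mu$ be drawn at random from a finite family of finitely supported distributions on $\F$. Suppose every scoring rule with at most $M$ reports has $\E\nrm{\beta_{s(\mu)}-\bar\mu}\ge\rho$, where $s(\mu)$ is the optimal report of least index. Then every learner with at most $M$ states has worst-case expected regret at least $\rho T$, even if its models $\beta_{t,s}$ and transitions $P_t$ depend on $t$ and $T$.
\end{lemma}

\begin{proof}
Let $\Phi_{T+1}=0$ and
\[
 \Phi_t(u,s)=\sup_{\nrm g_*\le1}\Big\{g\cdot(\beta_{t,s}-u)+\sum_{s'}P_t(s'\mid s,g)\Phi_{t+1}(u,s')\Big\}.
\]
With the models $\beta_{t,s}$, each $\Phi_t$ is a scoring rule. Let $s$ be its chosen report for $\mu$, and take $g$ with $g\cdot(\beta_{t,s}-\bar\mu)=\nrm{\beta_{t,s}-\bar\mu}$. Using this $g$ for every $u$ and averaging over $u\sim\mu$ gives
\[
 \min_{s'}\Phi_t(\mu,s')=\Phi_t(\mu,s)\ge\nrm{\beta_{t,s}-\bar\mu}+\min_{s'}\Phi_{t+1}(\mu,s').
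\]
Sum over $t$ and average over $\mu$. This yields $\E\,\Phi_1(\mu,s_1)\ge\rho T$, so $\Phi_1(u,s_1)\ge\rho T$ for some $u$. This is the worst-case expected regret against that $u$.
\end{proof}

\paragraph{The problem.}
Fix an integer $k\ge10$ such that $\gamma=1/k$ satisfies $2-10\gamma\ge r(1+4\gamma)$. For large $b$, put
\[
 \ell=\big\lfloor(2^{b/k^2}-2)/k\big\rfloor,\qquad q=k\ell .
\]
Let $n>q$ be a prime, chosen below. A \emph{line} is an affine function $f:\mathbb{F}_n\to\mathbb{F}_n$, which we evaluate on $[q]\subset\mathbb{F}_n$. There are $n^2$ lines, and two distinct lines agree at most once. Each line will be colored red or blue, with both colors used.

Let $\F$ be the probability simplex on the following coordinates: the \emph{points} $(j,y)\in[q]\times\mathbb{F}_n$, and the \emph{markers} $z_1,\dots,z_q,z_+,z_-$. \emph{Block} $j$ consists of $z_j$ and the points $(j,y)$. For a red line $f$, a blue line $f'$ and a set $C\subseteq[q]$, define the vector $g_{f,f',C}$ as follows:
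\begin{itemize}
\item for $j\in C$, it is $2$ at $(j,f(j))$ and $1$ at $z_j$;
\item for $j\notin C$, it is $-2$ at $(j,f'(j))$ and $-1$ at $z_j$;
\item it is $1$ at $z_+$, $-1$ at $z_-$, and $0$ elsewhere.
\end{itemize}
The norm is $\nrm x=\max\big\{\nrm x_\infty,\ \max_{f,f',C}|g_{f,f',C}\cdot x|\big\}$.

\paragraph{Storage is cheap.}
We show that $\Store(b)\le1+4\gamma$ for any such coloring. Fix $u\in\F$. Call a block \emph{heavy} if its mass exceeds $\gamma$, and \emph{light} otherwise. There are fewer than $k$ heavy blocks. We move all the mass to markers in three steps, and bound the change in $g\cdot u$ for each $g=g_{f,f',C}$.

First, move the whole mass $w$ of each heavy block $j$ to $z_j$. If $j\in C$, the block contributed a value in $[0,2w]$ and now contributes $w$. The case $j\notin C$ is symmetric. The change is at most $w$.

Second, split the mass on the markers of light blocks equally between $z_+$ and $z_-$. The change is at most the mass moved.

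Third, consider the points of light blocks. Let $m$ be their total mass, and let $a$ be the largest amount of this mass on any red line. A blue line shares at most one point with the maximizing red line, and a point in a light block has mass at most $\gamma$. So each blue line carries at most $m-a+\gamma$ of this mass. The contribution of these points therefore lies in
\[
 [-2(m-a+\gamma),\ 2a].
\]
Move mass $a$ to $z_+$ and mass $m-a$ to $z_-$. The contribution becomes $2a-m$, a change of at most $m+2\gamma$.

The total change is at most $1+2\gamma$, and the result is supported on at most $k+1$ markers. Round its entries up or down to multiples of $1/k^2$, keeping their sum equal to $1$. This adds at most $(k+1)/k^2\le2\gamma$. Since any two points of $\F$ are within $1$ in $\nrm\cdot_\infty$, we have moved $u$ by at most $1+4\gamma$ in norm. The final point is an average of $k^2$ markers, and there are at most $(q+2)^{k^2}\le2^b$ such averages.

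\paragraph{The hard distributions.}
There is a family $\cC$ of $\ell$-element subsets of $[q]$, with pairwise intersections at most $2\gamma\ell$, such that $|\cC|\ge e^{\gamma\ell/3}$. To see this, divide $[q]$ into $\ell$ groups of size $k$ and consider sets with one element from each group. By the Chernoff bound, a random such set meets a fixed one in more than $2\gamma\ell$ elements with probability at most $e^{-\gamma\ell/3}$. So any maximal family is large enough.

Put $M=\lfloor\gamma|\cC|\rfloor$. For large $b$ we have $\log_2M\ge2^{cb}$ with $c=1/(2k^2)$.

An \emph{instance} is a pair $(f,C)$ of a line and a set in $\cC$, and it has the color of $f$. Let $\mu_{f,C}$ be uniform on the $\ell$ vertices of $\F$ indexed by $(j,f(j))$ for $j\in C$, and let $x_{f,C}$ be its mean. Suppose $f$ is red, $f'$ is blue and $C\ne C'$. Then $g=g_{f,f',C}$ has $g\cdot x_{f,C}=2$ and $g\cdot x_{f',C'}\le-2+4|C\cap C'|/\ell$. Hence
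\begin{equation}\label{eq:far}
 \nrm{x_{f,C}-x_{f',C'}}\ge4-8\gamma .
\end{equation}

\paragraph{The coloring.}
Consider a rule with at most $M$ reports. For a report $s$ and $C\in\cC$, let $I_{s,C}$ be the set of lines $f$ with $s(\mu_{f,C})=s$. Each expected score is a linear function of $x_{f,C}$, which for fixed $C$ ranges over $n^2$ vectors in $\R^{\ell n}$. So $I_{s,C}$ is cut out by at most $M$ open or closed homogeneous halfspaces.

Open homogeneous halfspaces in $\R^{\ell n}$ have VC dimension $\ell n$, and closed ones are their complements. By Sauer's lemma, the number of possible sets $I_{s,C}$, over all rules, is at most
\[
 |\cC|\,\big(2(n^2+1)^{\ell n}\big)^M=e^{O(n\log n)},
\]
where $\ell$, $M$ and $|\cC|$ do not depend on $n$. This collection of sets does not depend on the coloring.

Color the lines independently and uniformly. By Hoeffding's inequality, the red and blue counts in a fixed set differ by more than $\gamma n^2/M$ with probability at most $2\exp(-\gamma^2n^2/(2M^2))$. For large enough $n$, a union bound gives a coloring in which this happens for none of the sets, nor for the set of all lines. Fix such an $n$ and such a coloring. (One may take $n=\poly(M)$, so the dimension is doubly exponential in $b$.)

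\paragraph{Training is expensive.}
Fix a rule with at most $M$ reports. We match most of the $|\cC|n^2$ instances into pairs that share a report and satisfy \eqref{eq:far}.

For each $s$ and $C$, discard at most $\gamma n^2/M$ instances so that the two colors are equally frequent in $I_{s,C}$. In total this discards at most a $\gamma$ fraction of the instances.

For each $s$, list the remaining red instances with report $s$, grouped by $C$. List the blue ones with the groups in the same order. A given $C$ occupies the same positions in both lists, and at most $n^2$ of them. Pair the $i$th red instance with the $(i+n^2)$th blue instance whenever the latter exists. Paired instances then have different sets $C$. At most $2n^2$ instances per report are left over, which in total is at most a $2\gamma$ fraction.

By \eqref{eq:far} and the triangle inequality, the two means in each pair have total distance at least $4-8\gamma$ from their common model $\beta_s$. So a uniformly random instance has
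\[
 \E\nrm{\beta_{s(\mu)}-\bar\mu}\ge(1-3\gamma)(2-4\gamma)\ge2-10\gamma\ge r\Store(b).
\]
Lemma~\ref{lem:clock} now gives the theorem. \qed

\begin{thebibliography}{99}
\small

\bibitem[Ajtai et~al.(2022)]{ajtai}
M.~Ajtai, V.~Braverman, T.~S. Jayram, S.~Silwal, A.~Sun, D.~P. Woodruff, and S.~Zhou.
The white-box adversarial data stream model. \emph{PODS}, 2022. arXiv:2204.09136.

\bibitem[Akopyan and Karasev(2012)]{akopyan}
A.~Akopyan and R.~Karasev.
Kadets-type theorems for partitions of a convex body. \emph{Discrete \& Computational Geometry}, 2012. arXiv:1106.5635.

\bibitem[Bousquet et~al.(2019)]{bkm}
O.~Bousquet, D.~Kane, and S.~Moran.
The optimal approximation factor in density estimation. \emph{COLT}, 2019. arXiv:1902.05876.

\bibitem[Dar and Feder(2011)]{dar}
R.~Dar and M.~Feder.
Finite-memory prediction as well as the empirical mean. arXiv:1102.2836, 2011.

\bibitem[De~Sa et~al.(2018)]{halp}
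C.~De~Sa, M.~Leszczynski, J.~Zhang, A.~Marzoev, C.~R. Aberger, K.~Olukotun, and C.~R\'e.
High-accuracy low-precision training. arXiv:1803.03383, 2018.

\bibitem[Golovin et~al.(2013)]{golovin}
D.~Golovin, D.~Sculley, H.~B. McMahan, and M.~Young.
Large-scale learning with less RAM via randomization. \emph{ICML}, 2013. arXiv:1303.4664.

\bibitem[Hardt and Rothblum(2010)]{hardt}
M.~Hardt and G.~N. Rothblum.
A multiplicative weights mechanism for privacy-preserving data analysis. \emph{FOCS}, 2010.

\bibitem[Indyk(2001)]{indyk}
P.~Indyk.
On approximate nearest neighbors under $\ell_\infty$ norm. \emph{Journal of Computer and System Sciences}, 2001.

\bibitem[Lambert and Shoham(2009)]{lambert}
N.~Lambert and Y.~Shoham.
Eliciting truthful answers to multiple-choice questions. \emph{EC}, 2009.

\bibitem[Meron and Feder(2004)]{meron}
E.~Meron and M.~Feder.
Finite-memory universal prediction of individual sequences. \emph{IEEE Transactions on Information Theory}, 2004.

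\bibitem[Nikdan et~al.(2026)]{eco}
M.~Nikdan, A.~Zandieh, D.~Alistarh, and V.~Mirrokni.
ECO: Quantized training without full-precision master weights. arXiv:2601.22101, 2026.

\bibitem[Peng and Rubinstein(2023)]{pengrub}
B.~Peng and A.~Rubinstein.
Near optimal memory-regret tradeoff for online learning. \emph{FOCS}, 2023.

\bibitem[Peng and Zhang(2023)]{pengzhang}
B.~Peng and F.~Zhang.
Online prediction in sub-linear space. \emph{SODA}, 2023. arXiv:2207.07974.

\bibitem[Pisier(1981)]{pisier}
G.~Pisier.
Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.

\bibitem[Rakhlin et~al.(2012)]{rakhlin}
A.~Rakhlin, O.~Shamir, and K.~Sridharan.
Relax and randomize: From value to algorithms. \emph{NIPS}, 2012.

\bibitem[Srinivas et~al.(2022)]{srinivas}
V.~Srinivas, D.~P. Woodruff, Z.~Xu, and S.~Zhou.
Memory bounds for the experts problem. \emph{STOC}, 2022.

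\bibitem[Yang et~al.(2019)]{swalp}
G.~Yang, T.~Zhang, P.~Kirichenko, J.~Bai, A.~G. Wilson, and C.~De~Sa.
SWALP: Stochastic weight averaging in low-precision training. \emph{ICML}, 2019. arXiv:1904.11943.

\bibitem[Zinkevich(2003)]{zinkevich}
M.~Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.

\end{thebibliography}

\end{document}
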